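# Sampling from the Covariance Spectrum of Random Unit Vectors at Polylogarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract:** The eigenvalues of the uncentered covariance operator of a random unit vector form a probability distribution on a countable alphabet. We show that the Gram matrix of $n(\varepsilon^{-1}\ln n)^{C}$ independent copies of the vector, with $C$ an absolute constant, can be turned into the unlabeled counts of $n$ draws from this distribution, with error $\varepsilon$ in total variation. Nothing is assumed about the dimension or the law of the vector, and a factor polynomial in $1/\varepsilon$ is necessary. At this cost, label-invariant estimators, tests and limit laws for infinite alphabets carry over to covariance spectra, including the normal laws for the Miller–Madow and jackknife entropy estimators.

**Keywords:** entropy; infinite alphabets; covariance spectrum; Gram matrix; comparison of experiments; asymptotic normality

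**MSC:** Primary 62B15; 62G05; 62G20; 62H12

## 1. Introduction

Consider $n$ independent draws from a distribution $\mathbf p=\{p_k;k\ge1\}$ on a countable alphabet, and let $Y_k$ count the draws equal to the $k$th letter. The *profile* of the sample is the sequence

$$V_y=\sum_{k\ge1}1[Y_k=y],\qquad y\ge1.\tag{1}$$

Any statistic that ignores the names of the letters and the order of the draws is a function of the profile. Examples are the plug-in, Miller–Madow and jackknife estimators of the entropy $H=-\sum_kp_k\ln p_k$:

$$\hat H=\sum_yV_y\frac yn\ln\frac ny,\qquad \hat H_{MM}=\hat H+\frac{\sum_yV_y-1}{2n},\qquad \hat H_{JK}=n\hat H-\frac{n-1}n\sum_{i=1}^n\hat H^{(i)},\tag{2}$$

where $\hat H^{(i)}$ omits the $i$th draw. Chen, Grabchak, Stewart, Zhang and Zhang [1] proved normal laws for the last two on infinite alphabets, building on [2]. These belong to a large theory of inference from profiles (see, e.g., [3–5]).

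That theory presumes that two observations are either equal or unrelated. Observations that are similar to varying degrees are commonly represented by independent copies $X_1,\dots,X_N$ of a random unit vector $X$ in a real separable Hilbert space. Put

$$G=\big(\langle X_i,X_j\rangle\big)_{i,j\le N},\qquad \Sigma=\mathrm E(X\otimes X).\tag{3}$$

Since $\Sigma$ has trace one, its eigenvalues in decreasing order form a distribution $\mathbf p$, which we call the *spectrum*. Its entropy is the kernel entropy of [6], and $e^H$ is the population version of the Vendi diversity score [7]. When $X$ takes values in an orthonormal set, $G$ records which draws are equal and we recover the alphabet. In general, nothing is ever drawn from $\mathbf p$. The letters are unknown eigenvectors, and no observation need repeat.

Inference on the spectrum has been studied one problem at a time. Kong and Valiant [8] estimate it from fewer observations than dimensions, for linear images of vectors with independent and identically distributed coordinates. Bach [6] bounds the error of the plug-in kernel entropy under a condition on leverage scores. Ospanov and Farnia [9] bound this error in finite dimension, and truncate the spectrum in infinite dimension.

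Here we compare the two statistical experiments themselves, in the sense of Le Cam [10]. We show that the missing sample from $\mathbf p$ can be manufactured from $G$, up to the names of its letters. For a fixed error in total variation, this costs a polylogarithmic factor in sample size. Up to this factor, the alphabet is therefore the hardest case for every decision problem about the spectrum with bounded loss. The quantity of interest need not be additive or even continuous. We know of no earlier comparison of this kind.

We write $\mathsf P_{n,\mathbf p}$ for the law of (1), $\mathcal L(\cdot)$ for the law of a random element, and $d_{TV}$ for total variation distance. Section 2 states the results, Section 3 outlines the construction, and Section 4 discusses its limits. All proofs are in Section 5.

## 2. Main Results

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $n\ge3$, $0<\varepsilon\le1/2$ and $N\ge n(\varepsilon^{-1}\ln n)^{C_0}$. There is a randomized map $T$ from $N\times N$ Gram matrices to profiles, depending only on $N$, $n$ and $\varepsilon$, such that every random unit vector $X$, with spectrum $\mathbf p$, satisfies*

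$$d_{TV}\big(\mathcal L(T(G)),\,\mathsf P_{n,\mathbf p}\big)\le\varepsilon.\tag{4}$$

Some loss of sample size cannot be avoided.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $N\ge n\ge7$ and a randomized map $T$ satisfies (4) for all random unit vectors in $\mathbb R^3$, then $\varepsilon\ge c\,(n/N)^3$.*

Thus no fixed $N$ gives an exact simulation, and a vanishing error requires $N/n\to\infty$.

### 2.1. Results for General Decision Problems

Fix any set $\mathscr P$ of spectra and any loss function of $\mathbf p$ and a decision, with values in $[0,1]$. Let $R_n$ be the minimax risk over $\mathscr P$ of randomized rules based on the profile of $n$ draws. Let $R_N^G$ be the minimax risk of randomized rules based on $G$, over all random unit vectors with spectrum in $\mathscr P$.

**Corollary 1.** *For $n$, $\varepsilon$ and $N$ as in Theorem 1,*

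$$R_N\le R_N^G\le R_n+\varepsilon.\tag{5}$$

For instance, any testing or estimation problem that can be solved from a profile of size $n$ with error probability $1/4$ can be solved from $\mathcal O(n\ln^{C_0}n)$ unit vectors with error probability $1/3$.

**Example 1.** *On $d$ letters, Rényi's entropy of order $\alpha$ can be estimated to a fixed accuracy from $\mathcal O(d^{1/\alpha})$ draws if $0<\alpha<1$, from $\mathcal O(d)$ draws if $\alpha>1$, and from $\mathcal O(d^{1-1/\alpha})$ draws if $\alpha\ge2$ is an integer [5]. Up to powers of $\ln d$, the same numbers suffice for the spectrum of any random unit vector in $\mathbb R^d$.*

**Example 2.** *Given a $d\times d$ correlation matrix $B$, choose $N$ indices uniformly with replacement. The corresponding principal submatrix is a Gram matrix as in (3). From it, $T$ simulates the profile of $n$ draws from the eigenvalues of $B/d$, however large $d$ is.*

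### 2.2. Results for the Miller–Madow and Jackknife Estimators

Let $\hat\sigma^2=\sum_yV_y(y/n)\ln^2(y/n)-\hat H^2$, and suppose that the positive $p_k$ are not all equal. Theorems 2 and 3 of [1] imply that

$$\sqrt n\,(\hat H_*-H)/\hat\sigma\xrightarrow{L}N(0,1)\tag{6}$$

for $\hat H_*=\hat H_{MM}$ if $p_k=\mathcal O(k^{-3-\delta})$, and for $\hat H_*=\hat H_{JK}$ if $p_k=\mathcal O(k^{-2-\delta})$, for some $\delta>0$.

**Corollary 2.** *Let $X$ be a random unit vector with spectrum $\mathbf p$. Take $n=\lfloor N/(\ln N)^{2C_0}\rfloor$ and $\varepsilon=1/\ln N$ in Theorem 1. If (6) holds for draws from $\mathbf p$, then it also holds, as $N\to\infty$, when $\hat H_*$ and $\hat\sigma$ are computed from $T(G)$.*

**Example 3.** *Let $G_{ij}=\exp\{-(U_i-U_j)^2\}$, where the $U_i$ are independent standard normal variables. The spectrum is $p_k=2^{-k}$ ([11], Section 4.3.1), which is the distribution used in the simulation study of [1]. Computed from $T(G)$, each confidence interval in that study has the same coverage probability, to within $\varepsilon$.*

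## 3. The Simulation Procedure

We identify a signed measure on profiles with its generating function in variables $s_1,s_2,\dots$, so that a law corresponds to $\mathrm E\prod_ys_y^{V_y}$. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients. This norm is submultiplicative, and adding independent profiles multiplies their generating functions. Put

$$f_y(a)=e^{-a}a^y/y!,\qquad F(a)=\sum_{y\ge0}f_y(a)s_y,\qquad s_0=1.\tag{7}$$

The profile of independent Poisson counts with means $a_k$ then has generating function $\prod_kF(a_k)$. Theorem 1 rests on the following finite-dimensional statement.

**Proposition 1.** *There are positive integers $K_0$ and $\gamma$ with the following property. Let $K\ge K_0$ be an integer and let $1\le d,t\le e^{\sqrt K}$. Let $\mu$ be a finitely supported measure of mass $t$ on the unit sphere of $\mathbb R^d$, and let $a_1\le\dots\le a_d$ be the eigenvalues of $A=\int xx^\top d\mu$. From a Poisson process with intensity $K^\gamma\mu$, one can generate a profile whose law is within $1/K$ of $\prod_kF(a_k)$ in $\|\cdot\|_1$. The procedure depends only on $K,d,t$ and is invariant under orthogonal transformations.*

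The difficulty is that errors from many parts of the spectrum accumulate. The error of estimation must therefore be made part of the sampling noise. This takes four steps.

1. A pilot estimate $A^0$ of $A$ is used to cut the half-line into short blocks. The cuts are placed where $A^0$ has comparatively few eigenvalues.
2. Each remaining observation $x$ is given to at most one block. A block of length $W$ at position $c$ receives it with probability proportional to $Wx^\top(|A^0-c|+W)^{-1}x$. There are at least of order $\sqrt t$ blocks, but these weights add up to only a logarithm. The blocks thus obtain independent data at small cost.
3. Each block produces the first $K$ moments of its part of the spectrum, with Gaussian errors of known variance. It converts them into a signed measure on profiles that has the right mean and is almost positive, and draws from it.
4. The eigenvalues below the first cut contribute independent Poisson variables with estimated means.

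Several ingredients have precedents. Local moments on windows of this scale come from Han, Jiao and Weissman [4]. Step 2 adapts leverage score sampling [12]. Taylor expansion with independent subsamples is a known way to remove bias [13], and traces around cycles are used in [8]. Reductions through almost positive signed kernels appear in [14]. The expansions behind Steps 3 and 4 are of the Krawtchouk and Poisson types studied by Roos [15,16].

## 4. Discussion

The unit norm can be relaxed. If $\|X\|\le1$ and $\Sigma\ne0$, keeping $X/\|X\|$ with probability $\|X\|^2$ gives unit vectors with operator $\Sigma/\operatorname{tr}\Sigma$. Access to the inner products, on the other hand, matters. If one receives only copies of the quantum state $\Sigma$, then testing $\Sigma=I/d$ takes order $d$ copies, against order $\sqrt d$ draws from an alphabet [17]. No analogue of Theorem 1 holds in that model.

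The generality of Theorem 1 has a price. The exponent $C_0$ is large, and we do not claim that the procedure is practical. The reduction does not preserve logarithmic gains in sample size, and the rate in Corollary 2 is $\sqrt n$, not $\sqrt N$. Theorem 2 shows that a power of $1/\varepsilon$ is needed, but we have not determined whether a power of $\ln n$ is needed.

## 5. Proofs

Throughout, $C$ denotes an absolute constant whose value may change.

**Proof of Theorem 1.** Let $K=\lceil C_1\varepsilon^{-1}\ln^2n\rceil$, $t=Kn$, $N_0=2K^\gamma t$ and $d=N_0^{12}$. For a large absolute $C_1$, we have $K\ge K_0$ and $d\le e^{\sqrt K}$. For a large $C_0$, we have $N_0\le N$, and we use only $N_0$ observations.

The map $T$ chooses vectors in $\mathbb R^d$ with the given Gram matrix. It keeps the first $\mathrm{Poisson}(N_0/2)$ of them and applies Proposition 1. It then forms a sample with the resulting profile and returns the profile of $n$ members chosen without replacement. If a step is impossible, it returns a fixed profile.

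Suppose first that the law $P$ of $X$ has at most $d$ support points, and take $\mu=tP$. Then $\prod_kF(a_k)$ describes the profile of $\mathrm{Poisson}(t)$ draws from $\mathbf p$. Proposition 1 and Chebyshev's inequality give (4) with error $C/K$.

For general $P$, let $P'$ be the empirical law of $d$ independent copies of $X$, with operator $\Sigma'$ and spectrum $\mathbf p'$. Unconditionally, a sample of size $N_0$ from $P'$ is within $N_0^2/d$ in total variation of one from $P$. By Weyl's inequality,

$$\mathrm E\max_k|p_k'-p_k|\le\{\mathrm E\operatorname{tr}(\Sigma'-\Sigma)^2\}^{1/2}\le d^{-1/2}.$$

Under either spectrum, some letter beyond the first $j$ repeats in $n$ draws with probability at most $n^2/j$. Coupling the first $j=d^{1/4}$ letters gives

$$\mathrm E\,d_{TV}(\mathsf P_{n,\mathbf p'},\mathsf P_{n,\mathbf p})\le njd^{-1/2}+2n^2/j\le3/K.$$

Applying the first case conditionally on $P'$ gives a total error of $C/K\le\varepsilon$. □

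**Proof of Theorem 2.** Let $x_1,x_2,x_3$ be coplanar unit vectors with pairwise inner products $-1/2$, and let $x_0$ be a unit normal to their plane. Fix $0<h\le1/3$. For $u\in\{0,h\}^3$, put $|u|=u_1+u_2+u_3$ and $B_u=\sum_{i=1}^3u_ix_ix_i^\top$. Let $X=x_0$ with probability $N/(N+|u|)$ and $X=x_i$ with probability $u_i/(N+|u|)$.

Consider the profile in which one letter occurs $n-3$ times and another occurs three times. Its probability under $\mathsf P_{n,\mathbf p}$ is

$$\binom n3\sum_{j\ne k}p_j^{n-3}p_k^3=\binom n3N^{-3}(1+|u|/N)^{-n}\{\operatorname{tr}B_u^3+\mathcal O(h^4)\}.$$

The map $T$ returns it with probability $(1+|u|/N)^{-N}S(u)$, where $S$ is a polynomial with nonnegative coefficients. Hence, with absolute implied constants,

$$S(u)=\binom n3N^{-3}\{\operatorname{tr}B_u^3+\mathcal O(h^4)\}+\mathcal O(\varepsilon).$$

Take the mixed third difference over the eight values of $u$. For $S$ it is nonnegative. For $\operatorname{tr}B_u^3$ it is $6h^3(-1/2)^3<0$. Choosing a small absolute $h$ gives the result. □

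**Proof of Corollaries 1 and 2.** Composing a rule with $T$ changes its risk by at most $\varepsilon$, and changes the probability of any event by at most $\varepsilon$. This gives the second inequality in (5) and Corollary 2. For the first inequality, let $X$ equal the $k$th vector of an orthonormal sequence with probability $p_k$. The conditional law of $G$ given the profile is then free of $\mathbf p$. □

It remains to prove Proposition 1. We use the following conventions.

- $K$ is large. A quantity is *negligible* if its size is at most $Ce^{-K/C}$, and $\approx$ means equality up to such a quantity. Multiplying by a fixed power of $Kdt$ preserves negligibility.
- We set $\tau=K^{-20}$ and $M=K^{\gamma-5}$. The symbol $\zeta$ stands for a bound $K^{\mathcal O(1)}M^{-1/2}$, which may change from line to line. Exponents written $\mathcal O(1)$ do not depend on $\gamma$. We choose $\gamma$ at the end, and then $K_0$, so $\zeta$ may be taken below any fixed negative power of $K$.
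- For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{S_q}$ is the Schatten norm. For random variables, $\|U\|_{(q)}=(\mathrm E|U|^q)^{1/q}$.
- To *draw from* a signed measure $Q$ of mass one is to draw from its normalized positive part. This law is within $\|Q\|_1-1$ of $Q$.

We will also use that

$$\mathrm EU=0\ \text{ and }\ \|U\|_{(K)}\le1/2\quad\text{imply}\quad\mathrm E|1+U|\le1+2\mathrm E|U|^K\approx1.\tag{8}$$

**Lemma 1.** *Let $S=\sum u(x)u(x)^\top$, summed over a Poisson process with finitely supported intensity, where $u(x)\in\mathbb R^d$, $\|u(x)\|^2\le\alpha$ and $\|\mathrm ES\|\le\alpha'$. Put $\kappa=\sqrt{K\alpha\alpha'}+K\alpha$. Then, for every complex matrix $B$,*

$$\big\|\,\|S-\mathrm ES\|\,\big\|_{(K)}\le C\kappa,\qquad\|\operatorname{tr}B(S-\mathrm ES)\|_{(K)}\le C\kappa\|B\|_{S_2}.$$

**Proof.** The matrix variance of $S$ is at most $\alpha\,\mathrm ES$. Approximating Poisson variables by binomials, the matrix Bernstein inequality ([18], Theorem 1.4) gives

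$$P(\|S-\mathrm ES\|>s)\le2d\exp\{-s^2/(2\alpha\alpha'+2\alpha s/3)\}.$$

The variable $\operatorname{tr}BS$ has variance at most $\alpha\alpha'\|B\|_{S_2}^2$ and jumps at most $\alpha\|B\|_{S_2}$, so the scalar Bernstein inequality applies to its real and imaginary parts. Integrate these tails, using $\ln d\le K$. □

**Lemma 2.** *Let $\xi_0,\dots,\xi_K$ be independent real variables with a common unknown mean $\theta$ and $\|\xi_j-\theta\|_{(K)}\le1/K$. From them one can generate a variable whose law is at negligible total variation distance from $N(\theta,1)$.*

**Proof.** Let $\varphi$ be the standard normal density and $\mathrm{He}_r$ the Hermite polynomials. Draw from the signed density

$$q(u)=\varphi(u-\xi_0)\sum_{r=0}^K\frac{\mathrm{He}_r(u-\xi_0)}{r!}\prod_{j=1}^r(\xi_j-\xi_0).$$

Condition on a value of $\xi_0$ within $2/K$ of $\theta$, which excludes probability at most $2^{-K}$. Hypercontractivity gives $\|\mathrm{He}_r\|_{(K)}\le K^{r/2}\sqrt{r!}$ under $\varphi$ ([19], Chapter 5). Hence, for $u\sim N(\xi_0,1)$, the sum over $r\ge1$ has $L^K$ norm at most $\sum_{r\ge1}(3/\sqrt K)^r\le1/2$. By (8), $\mathrm E\int|q|\approx1$. Finally, $\mathrm Eq$ is the Hermite series of $\varphi(u-\theta)$ about $\xi_0$, truncated with $L^1$ error at most $\sum_{r>K}(2/K)^r$. □

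*The pilot.* A *batch* is a Poisson process with intensity $M\omega\mu$, where $\omega$ is a known positive function. It yields the unbiased estimate $\hat A=M^{-1}\sum xx^\top/\omega(x)$ of $A$. Let $A^0$ come from one batch with $\omega=1$, and let $a_1^0\le\dots\le a_d^0$ be its eigenvalues.

Apply Lemma 1 with $u(x)=M^{-1/2}(A+c)^{-1/2}x$. Markov's inequality and a union bound over dyadic $c$ show that, outside an event of negligible probability, $\pm(A-A^0)\preceq\zeta(A+c)/\sqrt c$ for all $c\in[\tau,8t]$. Then $A+c$ and $A^0+c$ agree within a factor of two, and $\|A^0\|\le3t$. Using Weyl's monotonicity principle, we also have

$$\pm(A-A^0)\preceq\zeta(A^0+c)/\sqrt c,\qquad|a_k-a_k^0|\le\zeta(a_k^0+c)/\sqrt c.\tag{9}$$

From now on we condition on such a pilot.

*The cuts.* Divide $[\tau,\infty)$ into *cells* of length $4\tau$ in the variable $\sqrt a$. Group $2K$ consecutive cells into a *row*, and $2K+3$ consecutive rows into a *section*. Number the sections $0,\dots,D$, where section $D$ is the first one entirely above $4t$.

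In section $i$, start at the middle row. Whenever an adjacent row has fewer than half as many pilot eigenvalues as the current row, move to it. This stops within $\log_2d+1\le K$ moves. In the final row choose a cell with the fewest pilot eigenvalues, say $b_i$. Both adjacent rows lie in section $i$, and each contains at least $Kb_i$ pilot eigenvalues.

Let $c_i$ be the center of the chosen cell in the variable $\sqrt a$, and put

$$w_i=\tau\sqrt{c_i},\qquad W_i=c_i-c_{i-1},\qquad k_i=\#\{k:a_k^0\le c_i\},\qquad m_i=k_i-k_{i-1}.$$

*Block* $i$ is $[c_{i-1},c_i]$, for $1\le i\le D$. By construction, $c_0\le2\tau$, $b_D=0$, $k_D=d$, and

$$\begin{gathered}m_i\ge K\max(b_{i-1},b_i),\qquad16Kw_i\le W_i\le CK^2w_i,\\ w_{i-1}\le w_i\le2w_{i-1},\qquad w_i\le K^{-10}\min(c_i,\sqrt{c_i}).\end{gathered}\tag{10}$$

The chosen cell extends between $3w_i$ and $5w_i$ on each side of $c_i$. By (9), if $a_k^0$ is outside this cell, then $a_k$ is on the same side of $c_i$, at distance more than $2w_i$. Also, $|a_k-a_k^0|\le w_i$ whenever $a_k^0\le2c_i$.

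We now smooth the cuts. Let $\chi_i(z)=1/(1+e^{K(z-c_i)/w_i})$. Let $\bar\chi_i$ equal $\chi_i$ on $[c_i-w_i,c_i+w_i]$, one to the left of this interval, and zero to the right. With $k_{-1}=0$ and $\beta_{-1}=0$, define

$$\rho_i=\sum_{k_{i-1}<k\le k_i}\delta_{a_k},\qquad\beta_i=\sum_k\big(\bar\chi_i(a_k)-1[k\le k_i]\big)(\delta_{a_k}-\delta_{c_i}),\qquad\nu_i=\rho_i+\beta_i-\beta_{i-1}.\tag{11}$$

The signed measure $\beta_i$ has mass zero and total variation at most $2b_i$, and it lives within $6w_i$ of $c_i$. So for $i\ge1$, $\nu_i$ has mass $m_i$ and total variation at most $2m_i$, and it lives within $6w_i$ of block $i$. For any function $\phi$,

$$\int\phi\,d(\nu_0+\dots+\nu_i)=k_i\phi(c_i)+\sum_k\bar\chi_i(a_k)\{\phi(a_k)-\phi(c_i)\}.\tag{12}$$

*Estimating traces.* By (12), we need to estimate quantities of the form $\operatorname{tr}g(A)$. We do so in two settings.

**(a)** For block $i\ge1$, put $\Lambda=|A^0-c_i|+W_i$, $\omega(x)=\omega_i(x)=W_ix^\top\Lambda^{-1}x$, $w=w_{i-1}$ and $v=w/K$. Let $\Delta(z)$ be the distance from $\operatorname{Re}z$ to a given closed subinterval of the block. Let $g$ be real on $\mathbb R$ and holomorphic on $|\operatorname{Im}z|\le v$, with

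$$|g'(z)|\le Cv^{-1}e^{-\Delta(z)/(4v)}.\tag{13}$$

Let $\Gamma$ consist of the horizontal sides of the rectangle $\{\Delta(z)\le w,\ |\operatorname{Im}z|\le v\}$.

**(b)** Below the first cut, put $\Lambda=A^0+c_0$, $\omega=1$, $w=w_0$ and $v=w/K$. Let $g=\chi_0f_y$ with $1\le y\le K$. Let $\Gamma$ consist of all sides but the right one of the rectangle $\{-v\le\operatorname{Re}z\le c_0+w,\ |\operatorname{Im}z|\le v\}$.

Orient $\Gamma$ counterclockwise. In both settings $g'$ is negligible on the omitted sides, and it decays exponentially beyond them. Cauchy's formula on the full strip in (a), or the half-strip in (b), therefore gives

$$g'(a)\approx\frac1{2\pi\mathrm i}\int_\Gamma\frac{g'(z)}{z-a}\,dz\qquad\text{uniformly in }a\ge0.$$

Write $R_z^0=(z-A^0)^{-1}$, $E_*=A-A^0$, and $\tilde E=\Lambda^{-1/2}E\Lambda^{-1/2}$ for any matrix $E$. Both $\int_\Gamma|g'||dz|$ and $L=1+\max_\Gamma\|\Lambda R_z^0\|$ are at most $K^{\mathcal O(1)}$. By (9), $\|\tilde E_*\|\le\zeta$.

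Take $K$ independent batches, and put $E_j=\hat A_j-A^0$ and $Z_j=\hat A_j-A$. Lemma 1 applies to $\tilde Z_j$ with $\kappa\le\zeta$. Indeed, in (a) we may take $\alpha=1/(MW_i)$ and $\alpha'=6c_i/W_i$, and $c_i/W_i^2\le\tau^{-2}$. In (b) we may take $\alpha=1/(Mc_0)$ and $\alpha'=2$. Define

$$\hat\theta=\operatorname{tr}g(A^0)+\sum_{r=1}^K\operatorname{Avg}\frac1{2\pi\mathrm ir}\int_\Gamma g'(z)\operatorname{tr}(R_z^0E_{j_1}\cdots R_z^0E_{j_r})\,dz,\tag{14}$$

where the average is over ordered $r$-tuples of distinct batches. By the symmetry of $\Gamma$, this is real.

For complex $E$ with $\|\tilde E\|\le1/(2L)$, let

$$\mathcal F(E)=\sum_{r\ge1}\frac1{2\pi\mathrm ir}\int_\Gamma g'(z)\operatorname{tr}\big[(R_z^0E)^r\big]dz=-\frac1{2\pi\mathrm i}\int_\Gamma g'(z)\ln\det(I-R_z^0E)\,dz.$$

Let $\mathcal P$ be the sum of the first $K$ terms, so that $\mathcal P\approx\mathcal F$ on this ball. Integrating $\operatorname{tr}[g'(A^0+sE_*)E_*]$ over $s\in[0,1]$ gives $\operatorname{tr}g(A)-\operatorname{tr}g(A^0)\approx\mathcal F(E_*)$. Hence

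$$\mathrm E\hat\theta=\operatorname{tr}g(A^0)+\mathcal P(E_*)\approx\operatorname{tr}g(A).\tag{15}$$

**Lemma 3.** *In setting (a), $\|\hat\theta-\mathrm E\hat\theta\|_{(K)}\le\zeta\sqrt{1+m}$, where $m$ is the number of pilot eigenvalues with $\Delta\le2w$.*

**Proof.** Fix a term of order $r$ in (14), and replace its factors $E_j$ by their mean one at a time. This writes the centered term as a sum of $r$ variables $\operatorname{tr}(B\tilde Z_j)$, with $B$ independent of $Z_j$. Each $B$ has the form

$$\frac1{2\pi\mathrm ir}\int_\Gamma g'(z)\,(\Lambda R_z^0)U_1(\Lambda R_z^0)\cdots U_{r-1}(\Lambda R_z^0)\,dz.$$

The $U_l$ are independent, and each is $\tilde E_*$ or one of the $\tilde E_{j'}$. So $\|U_l\|$ has $L^K$ norm at most $\zeta$.

Let $\Pi$ be the spectral projection of $A^0$ for the $m$ eigenvalues in the statement. Replace the resolvents by $R_z^0(I-\Pi)$ one at a time. Each replacement changes the integrand by a matrix of rank at most $m$. The final integrand is holomorphic on the rectangle, where $\|\Lambda R_z^0(I-\Pi)\|\le K^{\mathcal O(1)}$. Its integral can thus be moved to the vertical sides, where $g'$ is negligible. Consequently,

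$$\|B\|_{S_2}\le K^{\mathcal O(r)}\sqrt{1+m}\,\prod_l\|U_l\|.$$

By Lemma 1, the centered term has $L^K$ norm at most $\zeta^r\sqrt{1+m}$. Sum over $r$. □

**Lemma 4.** *In setting (b),*

$$\|\hat\theta-\operatorname{tr}g(A)\|_{(2)}\le\zeta\Big(1+\sum_{a_k\le c_0+2w}f_y(a_k)\Big)^{1/2}.$$

**Proof.** We first recenter (14) at $A$. A symmetric function of $K$ arguments that is affine in each is determined by its values on the diagonal. Therefore

$$\hat\theta-\mathrm E\hat\theta=\sum_{r=1}^K\frac1{r!}\operatorname{Avg}\mathcal P^{(r)}(E_*)[Z_{j_1},\dots,Z_{j_r}].$$

By Cauchy's estimates on a polydisc, replacing $\mathcal P$ by $\mathcal F$ changes a term by at most a negligible multiple of $(4LK)^r\prod_l\|\tilde Z_{j_l}\|$. The total change is negligible in $L^2$. With $R_z=(z-A)^{-1}$, we have

$$\det(I-R_z^0(E_*+Z))=\det(I-R_z^0E_*)\det(I-R_zZ).$$

So it suffices to bound $\sum_{r\le K}\|I_r\|_{(2)}$, where

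$$I_r=\int_\Gamma g'(z)\operatorname{tr}(R_zZ_1\cdots R_zZ_r)\,dz.$$

If $B_1,\dots,B_r$ are functions of $A$ and $q_l\in[1,\infty]$ satisfy $\sum_l1/q_l=1$, then

$$\mathrm E|\operatorname{tr}(B_1Z_1\cdots B_rZ_r)|^2\le M^{-r}\prod_l\|B_l\|\,\|AB_l\|_{S_{q_l}}.\tag{16}$$

To see this, apply the variance formula for Poisson sums to each batch. The left side becomes $M^{-r}\operatorname{tr}(\mathcal K_1\cdots\mathcal K_r)$, where $\mathcal K_l$ is the operator on $L^2(\mu)$ with kernel $|x^\top B_lx'|^2$. The operator with kernel $x^\top B_lx'$ has the same nonzero singular values as $AB_l$. Entrywise multiplication by a matrix of inner products $\langle u_x,u'_{x'}\rangle$ increases Schatten norms by a factor of at most $\max\|u_x\|\max\|u'_{x'}\|$ [20]. Thus $\|\mathcal K_l\|_{S_q}\le\|B_l\|\|AB_l\|_{S_q}$, and Hölder's inequality gives (16).

Let $\Pi_1,\Pi_2,\Pi_3$ be the spectral projections of $A$ for $[0,v/4]$, $(v/4,c_0+2w]$ and $(c_0+2w,\infty)$. On $\Gamma$ we have $|z|\ge v$, so

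$$R_z=\sum_{j\ge1}z^{-j}A^{j-1}\Pi_1+R_z\Pi_2+R_z\Pi_3.$$

Each summand $B$ has $\|AB\|\le K^{\mathcal O(1)}$, and the sum of $\|B\|^{1/2}$ over the summands is at most $K^{\mathcal O(1)}$. Expand all $r$ resolvents in $I_r$, and put

$$S=\sum_{a_k\le c_0+2w}(4a_k/v)^y.$$

In a given term, let $J$ be the sum of the exponents $j$. There are three cases.

- *The term contains $\Pi_2$.* Use (16) with $q=1$ for that factor and $q=\infty$ for the others, noting that $\operatorname{rank}\Pi_2\le S$.
- *It does not contain $\Pi_2$, and $J\ge y$.* Use $q=J/j$ for a factor with exponent $j$, and $q=\infty$ for the others. The Schatten norms with finite $q$ have product at most $\operatorname{tr}[(A\Pi_1/v)^J]\le S$.
- *It does not contain $\Pi_2$, and $J<y$.* Since $g'$ vanishes to order $y-1$ at zero, the integrand is holomorphic on the rectangle. Move the integral to the right side. There the same operator bounds hold and $g'$ is negligible. Use (16) with $\|\cdot\|_{S_1}\le d\|\cdot\|$.

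On $\Gamma$ we have $|g'|\le Cv^{-1}(2c_0)^y/y!$. Minkowski's inequality now gives

$$\|I_r\|_{(2)}\le\zeta^r\{1+(2c_0)^y\sqrt S/y!\}.$$

Finally, $16c_0^2\le64K^{-40}\le K^{-31}\le v$, so $(2c_0)^{2y}S/y!\le2\sum_{a_k\le c_0+2w}f_y(a_k)$. Sum over $r$ and use (15). □

*From measures to profiles.* Let $\nu$ be a finitely supported signed measure on $[0,\infty)$ whose mass is an integer $m\ge0$. Define $\Phi(\nu)$ as the coefficient of $u^m$ in the formal series $\exp\int\ln(1+uF(a))\,d\nu(a)$. If $\nu$ is a sum of $m$ unit point masses, then $\Phi(\nu)$ is the product of the corresponding $F(a)$. Factoring out $(1+uF(c))^m$ shows that, for every $c\ge0$,

$$\Phi(\nu)=\sum_{r\le m}e_rF(c)^{m-r},\quad\text{where}\quad\sum_{r\ge0}e_ru^r=\exp\int\ln\{1+u(F(a)-F(c))\}\,d\nu(a).\tag{17}$$

To estimate (17), fix $c>0$ and let $\xi_1,\xi_2,\dots$ be independent $\mathrm{Poisson}(c)$ variables. Consider sequences $h=(h_r)_{r\ge0}$, where $h_r$ is a symmetric function of $\xi_1,\dots,\xi_r$. Multiply them by the symmetrized tensor product, with degrees adding. Those with finite norm

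$$|h|=\sum_{r\ge0}\exp(r)\,\|h_r\|_{(K)}$$

form a commutative Banach algebra. Put

$$\Phi_m(h)=\sum_{r\le m}\mathrm E\big[(\exp h)_r\,s_{\xi_1}\cdots s_{\xi_m}\big].$$

Call $h$ *centered* if every $h_r$ is real with mean zero. Then $\Phi_m(h)$ has mass one. Call $(m,h)$ *admissible* if $m\le d$, $h$ is centered, and $|h|\le m/(8K)$.

**Lemma 5.** *Let $(m,h)$ and $(m',h')$ be admissible. Then:*

1. *$\|\Phi_m(h)\|_1\approx1$;*
2. *if $m=m'$ and $h\approx h'$, then $\Phi_m(h)\approx\Phi_m(h')$;*
3. *if $m,m'\ge K$ and $m+m'\le d$, then $\Phi_{m+m'}(h+h')\approx\Phi_m(h)\Phi_{m'}(h')$.*

**Proof.** If $m<2K$, then $|\exp h-1|\le\exp(1/4)-1<1/2$. In this case part 1 follows from (8), and part 2 from $|\exp h-\exp h'|\le2|h-h'|$.

The two sides in part 3 differ only by products $(\exp h)_r(\exp h')_{r'}$ with $r>m$ or $r'>m'$. Their distance is therefore at most

$$\exp\{|h|+|h'|-\min(m,m')\}.$$

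This proves part 3 when $m$ and $m'$ are within a factor of four.

If $m\ge2K$, halve $(m,h)$ into the admissible pairs $(m_\pm,h_\pm)$, where $m_-=\lfloor m/2\rfloor$, $m_+=\lceil m/2\rceil$ and $h_\pm=m_\pm h/m$. Repeating this expresses $\Phi_m(h)$, up to a negligible error, as a product of at most $d$ factors with sizes in $[K,2K)$. The sizes depend only on $m$, so parts 1 and 2 follow.

Finally, suppose that $m>4m'$. The case already proved gives

$$\Phi_{m+m'}(h+h')\approx\Phi_{m_-}(h_-)\Phi_{m_++m'}(h_++h'),\qquad\Phi_m(h)\approx\Phi_{m_-}(h_-)\Phi_{m_+}(h_+).$$

By part 1, this reduces part 3 to the sizes $m_+$ and $m'$. At most $\log_2d$ such reductions are needed. □

Let $L_z=f_{\xi_1}(z)/f_{\xi_1}(c)-1$, an element of degree one, and let $\ell(z)=\ln(1+L_z)$ in the algebra. For complex $z=c(1+u)$ with $|z-c|\le\varrho:=\min(c,\sqrt c)/K$,

$$\mathrm E\,|f_{\xi_1}(z)/f_{\xi_1}(c)|^K=\exp\{c(|1+u|^K-1-K\operatorname{Re}u)\}\le\exp(CcK^2|u|^2)\le C.$$

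By the Schwarz lemma, $\ell$ is holomorphic on a disc $|z-c|\le\varrho/C$, where

$$|\ell(z)|\le C|z-c|/\varrho.\tag{18}$$

It is centered for real $z$. Since $\mathrm E[L_as_{\xi_1}]=F(a)-F(c)$, identity (17) gives

$$\Phi(\nu)=\Phi_m\Big(\int\ell\,d\nu\Big)\tag{19}$$

for $\nu$ supported in this disc. The left side does not depend on $c$.

The measures $\nu_0$ and $\nu_1$ live on $[0,3\tau]$, where $\|F(a)-1\|_1\le6\tau$. We may therefore define $Q_0=\exp\int\ln F\,d\nu_0$ by convergent series.

**Lemma 6.** *Using $K^2$ batches of type (b) and $K$ batches for block 1, one can generate a profile whose law is within $C\tau$ of $Q_0$.*

**Proof.** For $1\le y\le K$, let $\lambda_y=\int f_y\,d\nu_0$. Within $CK^2w_0$ of $c_0$, the function $f_y$ varies by a factor of at most two. The row to the left of the first cut thus gives $\int f_y\,d\rho_0\ge Kb_0f_y(c_0)/2$, whereas $\int f_y\,d|\beta_0|\le4b_0f_y(c_0)$. At most $b_0$ indices $k>k_0$ have $a_k\le c_0+2w_0$. It follows that

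$$\int f_y\,d|\nu_0|+b_0f_y(c_0)+\sum_{a_k\le c_0+2w_0}f_y(a_k)\le C\lambda_y.\tag{20}$$

By (12),

$$\lambda_y\approx\operatorname{tr}(\chi_0f_y)(A)+f_y(c_0)\{k_0-\operatorname{tr}\chi_0(A)\}.$$

Estimate the first trace by Lemma 4. Estimate the second by Lemma 3, using block 1 and the subinterval $\{c_0\}$, for which $m\le b_0$. By (20), the resulting estimate satisfies $\mathrm E|\hat\lambda_y-\lambda_y|\le\zeta\sqrt{1+\lambda_y}$.

Return independent Poisson variables $V_1,\dots,V_K$ with means $\max(\hat\lambda_y,0)$. Two Poisson laws are at total variation distance at most $\min(|\lambda-\lambda'|,|\sqrt\lambda-\sqrt{\lambda'}|)$. So the law of the output is within $\tau$ of $\exp U$, where

$$U=\int u\,d\nu_0,\qquad u(a)=\sum_{y=1}^Kf_y(a)(s_y-1)\approx F(a)-1.$$

Write $\ln(1+u)=u+u^2\psi$, where $\|\psi\|_1\le1$, and put $R=\int u^2\psi\,d\nu_0$. For $j\ge1$, the signed measure $u(a)\exp(U/2j)$ has density $\sum_yf_y(a)(2jV_y/\lambda_y-1)$ relative to the law $\exp(U/2j)$. By (20), indices with $\lambda_y=0$ may be omitted. Hence

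$$\|u(a)\exp(U/2j)\|_1^2\le2j\sum_yf_y(a)^2/\lambda_y.$$

Since $f_y(a)\le(3\tau)^y$, (20) gives $\|R\exp(U/j)\|_1\le Cj\tau$. Therefore

$$\|\exp(U+R)-\exp U\|_1\le\sum_{j\ge1}(Cj\tau)^j/j!\le C\tau.$$

As $Q_0\approx\exp(U+R)$, the lemma follows. □

**Lemma 7.** *We have $Q_0\prod_{i=1}^D\Phi(\nu_i)\approx\prod_kF(a_k)$.*

**Proof.** Recall that $\beta_D=0$. For $i=D-1,\dots,1$ in turn, we remove $\beta_i$ by means of

$$\Phi(\rho_i+\beta_i-\beta_{i-1})\,\Phi(\rho_{i+1}-\beta_i)\approx\Phi(\rho_i-\beta_{i-1})\,\Phi(\rho_{i+1}).\tag{21}$$

To prove (21), take $c=c_i$. By (10) and (18), $|\ell|\le CK^{-7}$ on the supports of the four measures. Each has total variation at most twice its mass, so each gives an admissible pair in (19). If $b_i=0$, then $\beta_i=0$ and (21) is an identity. Otherwise $m_i,m_{i+1}\ge K$, and by Lemma 5 both sides are $\approx\Phi(\rho_i+\rho_{i+1}-\beta_{i-1})$. By Lemmas 5 and 6, the product of the remaining factors has bounded norm at every step.

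It remains to remove $\beta_0$. Put $\nu=\rho_1-\beta_0$. We claim that $\Phi(\nu)\approx\exp\int\ln F\,d\nu$. This is exact if $b_0=0$. Otherwise $m_1\ge K$, and we use (17) with $c=0$. The difference is $\sum_{r>m_1}e_r$, and

$$\sum_r\exp(2r)\|e_r\|_1\le\exp(C\tau m_1)\le\exp(m_1).$$

So the difference has norm at most $\exp(-K)$. Multiplying by $Q_0$ cancels $\beta_0$ and leaves $\prod_kF(a_k)$. □

**Lemma 8.** *For $1\le i\le D$, using $K^2(K+1)$ batches for block $i$, one can generate a profile whose law is $\approx\Phi(\nu_i)$.*

**Proof.** Write $m=m_i$, $c=c_i$ and $W=W_i$. If $m=0$, then $\nu_i=0$ and we return the empty profile. Otherwise let $\phi_j(z)=\{(z-c)/(2W)\}^j$ and $\theta_j=\int\phi_j\,d\nu_i$, so that $|\theta_j|\le2m$. For $1\le j\le K$, put

$$g_j=\chi_i\,\{\phi_j-\phi_j(c_i)\}-\chi_{i-1}\,\{\phi_j-\phi_j(c_{i-1})\}.$$

Use setting (a) with the whole block as the subinterval. On $|\operatorname{Im}z|\le3v/2$, we have $|\phi_j|\le e^{K\Delta/(2W)}$ and $|\chi_i|,|\chi_{i-1}|\le1$. Both cutoffs are within $e^{-\Delta/(2v)}$ of one to the left of the block, and of zero to its right. Cauchy's estimate then gives (13) for $g_j$. The same exponential decay allows us to replace $\bar\chi$ by $\chi$ in (12). Thus $\theta_j\approx\operatorname{tr}g_j(A)$ plus a known constant.

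In Lemma 3 the relevant count is at most $m+b_{i-1}+b_i\le2m$. By (15) and Lemmas 2 and 3, we can therefore generate independent variables $\theta_j^*\sim N(\theta_j,m)$, $j\le K$, with negligible error in total variation. We treat them as exactly normal.

Expand $\ell(z)=\sum_{j\ge1}\ell_j\phi_j(z)$. The $\ell_j$ are centered, and (10) and (18) give $|\ell_j|\le K^{-6j}$. Return a draw from $\Phi_m(h^*)$, where

$$h^*=\sum_{j=1}^K\Big(\theta_j^*\ell_j-\frac m2\ell_j^2\Big).$$

The Gaussian moment generating function gives $\mathrm E\exp h^*=\exp\sum_{j\le K}\theta_j\ell_j$. By part 2 of Lemma 5 and (19),

$$\mathrm E\,\Phi_m(h^*)=\Phi_m\Big(\sum_{j\le K}\theta_j\ell_j\Big)\approx\Phi(\nu_i).$$

It remains to check that $\mathrm E\|\Phi_m(h^*)\|_1\approx1$. If $|\theta_j^*-\theta_j|\le Km$ for all $j$, then $(m,h^*)$ is admissible and Lemma 5 applies. The complementary event has probability at most $2Ke^{-K^2m/2}$. Since $\|\Phi_m(h^*)\|_1\le e^{|h^*|}$ and $\mathrm Ee^{2|h^*|}\le2e^m$, its contribution is negligible by the Cauchy–Schwarz inequality. □

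**Proof of Proposition 1.** We check that all batches can be supplied independently. For $a\ge0$ and $u$ in block $i$, we have $|a-u|+w_0\le2(|a-c_i|+W_i)$. Hence

$$\sum_{i=1}^D\frac{W_i}{|a-c_i|+W_i}\le2\int_0^{8t}\frac{du}{|a-u|+w_0}\le4\ln(1+8t/w_0)\le K.$$

Applying this to the eigenvalues of $A^0$ gives $\sum_i\omega_i(x)\le K$ for every unit vector $x$. Each block uses at most $2K^3$ batches. All batches together, including the pilot, thus have intensity at most

$$(1+K^2+2K^4)M\mu\le K^\gamma\mu.$$

First thin the observed process to obtain the pilot. Then assign each remaining point independently to at most one batch, choosing a batch of weight $\omega$ with probability $\omega(x)/(K^5-1)$. Given the pilot, the batches are independent Poisson processes with the required intensities.

Add the independent profiles of Lemmas 6 and 8. By Lemma 7, the law of the sum is within $C\tau$ of $\prod_kF(a_k)$. The excluded pilots have negligible probability, so the total error is at most $1/K$. Every step is defined for every pilot and uses only eigenvalues, traces and quadratic forms built from the data. The procedure is therefore invariant under orthogonal transformations. □
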